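\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Characterization of Priors for Efficient\\ Distribution Learning and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior on the target distribution can remove the curse of dimensionality from distribution learning, and sparsity of the prior is a known sufficient condition. We give a condition that is necessary and sufficient. The ``Halving Dimension'' $K$ of a prior is the extra information needed to halve the logarithmic loss of a description of the target. For every prior, the best constant in a $1/n$ bound on the Bayes risk in KL divergence lies between $K/2$ and $32K$, and the same quantity, taken scale by scale, decides every other polynomial rate. We then determine how many new samples a generative model can produce. Under bounded likelihood ratios, the least error with which $n$ samples can be turned into $n+r$ samples is of order $r\sqrt{L_n/n}$, where $L_n$ is the risk of learning, up to constant factors in $n$ and whenever $nL_n$ exceeds a constant. This holds on average under every prior for $r\le\sqrt n$, and in the worst case over every class until the error is of order one. It determines the value of additional observations in the sense of Le Cam for all such classes, and for every Gaussian location family. Finally, we show that under every prior the loss from limited data and the loss from limited model size add, up to universal constants, which is the form assumed by empirical scaling laws.
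\end{abstract}

\section{Introduction}
Minimax theory predicts that learning a smooth distribution in $d$ dimensions to a fixed accuracy takes a number of samples exponential in $d$. Adversarial and diffusion models attain these minimax rates \citep{liang,oko}, but the rates are far slower than the power laws measured in practice \citep{henighan,hoffmann}. Goyal and P\'oczos \citep{sparse} proposed to account for the difference by drawing the target from a prior. They defined the sparse dimension $k$ of a prior and proved a Bayes risk bound of $O(\sqrt{k\log n/n})$ in total variation (TV) when likelihood ratios are bounded. They also exhibited a $k$-sparse prior with risk $\Omega(\sqrt{k/n})$, and observed that their bounds transfer between estimating a distribution and sampling from it.

Three questions remain. The first is which priors allow fast learning. Sparsity is not necessary, and a lower bound for one sparse prior says nothing about a given prior. The second concerns sampling. If a sampler is identified with the law of its output, then sampling and learning agree by definition. What one wants from a generative model is \emph{more data}: an output that can pass for a larger independent sample. This can be possible long before the distribution is learned \citep{amp20}, so its relation to learning is a real question. The third concerns the empirical laws themselves, which involve the size of the model as well as the number of samples.

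In this work we answer the three questions for the logarithmic loss, one prior at a time. The answers are expressed through a single curve, which records the information needed to describe the target to a given accuracy. The curve is defined from the prior and a single observation.

\subsection{Summary of Key Contributions}
Let $L_n$ be the Bayes risk in KL divergence after $n$ samples.
\begin{enumerate}
\item \textbf{Halving Dimension:} In Section \ref{sec:dim} we define the cost $K(D)$ of improving a description of the target from loss $2D$ to loss $D$, and the Halving Dimension $K(\mcP)=\sup_DK(D)$. It can be finite for priors whose support contains all densities.

\item \textbf{Matching bounds for learning:} Theorems \ref{thm:lb} and \ref{thm:ub} bound the number of samples needed for loss $D$ from both sides by the ratios $K(D)/D$. In particular,
\[
\tfrac12K(\mcP)\ \le\ \sup_{n\ge0}\,(n+1)L_n\ \le\ 32K(\mcP).
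\]
No bound on likelihood ratios is used. Under the likelihood ratio assumption of \citep{sparse}, the same characterization holds for the squared Hellinger distance.

\item \textbf{Matching bounds for sampling:} Theorem \ref{thm:sample_lb} shows that a procedure that turns $n$ samples into $n+r$ samples with TV error $\delta\le1/2$ forces $L_{2n}=O(n\delta^2/r^2+1/n)$. The constant is logarithmic in the likelihood ratio bound. This matches the shuffling procedure of Axelrod et al.\ \citep{amp24}. As a result the following are equivalent, up to constants, for $K\ge1$ (Corollary \ref{cor:main}):
\begin{itemize}
\item the prior has Halving Dimension $O(K)$;
\item the target can be learned at rate $O(K/n)$;
\item one new sample can be generated with error $O(\sqrt K/n)$.
\end{itemize}
Theorem \ref{thm:minimax} gives the corresponding worst-case formula for every class with bounded likelihood ratios and for every set of Gaussian means.

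\item \textbf{A joint law for data and model size:} Theorem \ref{thm:joint} shows that if $n$ samples suffice for loss $D$, and a model of size $N$ suffices for loss $D$, then one learner attains loss $6D$ with $2n$ samples and a model of size $4N+6$. Hence a law $N^{-a}$ in model size always comes with the joint law $N^{-a}+n^{-a/(1+a)}$.
\end{enumerate}

\subsection{Related Work}
\textbf{Prior Results on Optimal Rates.} Local metric entropy determines minimax rates when KL divergence and squared Hellinger distance are comparable \citep{lecam73,birge,jia}. Entropy bounds on KL risk are due to Haussler and Opper \citep{haussler} and Yang and Barron \citep{yang}. Compton et al.\ \citep{compton} localize the latter bound for mixtures with unbounded density ratios. For worst-case learning in TV, Lechner and Ben-David \citep{lechner} show that no single scale-free dimension describes all rates.

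\textbf{Rate and Distortion in Bayesian Learning.} Our curve is the information bottleneck curve \citep{tishby} of the pair (target, one sample). The closest work is that of Jeon and Van Roy \citep{jeon}, who use this curve $R(D)$ to bound the \emph{cumulative} Bayes risk from both sides. Lemma \ref{lem:sandwich} is in substance theirs. The resulting sample size is $R(D)/D$, which can exceed the number of samples needed for $L_n\le D$ by an arbitrarily large factor (Example \ref{ex:codes}). We show that the latter is governed by the slope of $R$. Other information-theoretic bounds on Bayes risk at a fixed sample size appear in \citep{xu,hafez}.

\textbf{The Value of Additional Observations.} Le Cam \citep{lecam74} asked how well $n$ observations can simulate $n+r$, and gave an upper bound in terms of metric dimension. Helgeland \citep{helgeland} and Mammen \citep{mammen} obtained the order $r/n$ in models of fixed dimension. Axelrod et al.\ \citep{amp20,amp24} studied the problem in high dimension under the name sample amplification. They proved a general upper bound, which we reproduce as Theorem \ref{thm:sample_ub}, and lower bounds for exponential families, product models and several particular classes. We are not aware of an earlier matching lower bound for general classes. Ours uses information densities, as in converse theorems for channel coding \citep{verdu}.

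\textbf{Scaling Laws.} Hoffmann et al.\ \citep{hoffmann} fit the excess loss of language models by a sum of a power of the model size and a power of the sample size. The relation between the two exponents in Corollary \ref{cor:scaling} occurs in specific models \citep{michaud} and can also be derived from \citep{jeon}. Our contribution is the additive form for every prior.

\section{Problem Statement and Notation}\label{sec:ps}
Let $\D$ be a set of distributions on a Borel set $\mcX\subseteq\R^d$, and let $\pi\sim\mcP$ for a known prior $\mcP$ on $\D$. Given $\pi$, the variables $X,X_1,X_2,\ldots$ are independent with law $\pi$. We write $X^n=(X_1,\ldots,X_n)$. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $c,C$ are positive universal constants that may change between lines.

The Bayes risk of learning is
\[
L_n=\inf_{\hpi_n}\E\,\KL(\pi\|\hpi_n)=I(\pi;X\mid X^n).
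\]
It is the excess logarithmic loss on a test point, and it is attained by the predictive distribution $\bar\pi_n=\E[\pi\mid X^n]$. Throughout, ``every prior'' means every prior with $L_0=I(\pi;X)<\infty$. This is automatic when $\mcX$ is finite. The chain rule gives
\begin{equation}\label{eq:chain}
I_n:=I(\pi;X^n)=\sum_{t<n}L_t,\qquad L_{n-1}-L_n=I(X;X_n\mid X^{n-1})\ge0 .
\end{equation}
Since $\pi$ is almost surely a function of the infinite sample, $L_n=L_0-I(X;X^n)$ tends to $0$. For $D>0$ let $n^*(D)=\min\{n\ge0:L_n\le D\}$. Then $\sup_DD\,n^*(D)=\sup_n(n+1)L_n$.

\begin{definition}[Sampler \citep{lecam74,amp20}]
For integers $n,r\ge1$, an $(n,r)$-sampler is a randomized map $\mcA:\mcX^n\to\mcX^{n+r}$. Its error $\delta(\mcA,\pi)$ is the TV distance between $\pi^{\otimes(n+r)}$ and the law of $\mcA(X^n)$ under $X^n\sim\pi^{\otimes n}$. The Bayes risk of sampling and the worst-case error are
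\[
S_{n,r}=\inf_\mcA\E_{\pi\sim\mcP}\,\delta(\mcA,\pi)^2,\qquad \delta^*_{n,r}=\inf_\mcA\sup_{\pi\in\D}\delta(\mcA,\pi).
\]
\end{definition}
A sampler may alter its input points. Its output has to deceive a judge who knows $\pi$. The quantity $\delta^*_{n,r}$ is Le Cam's deficiency between $n$ and $n+r$ observations.

Some results use one of the following conditions. The first is the assumption of \citep{sparse}. The second is weaker, and holds with $b=2^d$ for every class on $\{0,1\}^d$.
\begin{itemize}
\item[] (LR)\quad $\pi\le b\,\pi'$ for all $\pi,\pi'\in\D$.
\item[] (Dom)\quad There is a probability measure $\nu$ with $\pi\le b\,\nu$ for all $\pi\in\D$.
\end{itemize}

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $h^2\le\KL$, $h^2\le2\rho_{TV}$ and $2\rho_{TV}^2\le\KL$. Also \citep[Lemma 5]{bm},
\begin{equation}\label{eq:bm}
\KL(p\|q)\le(2+\log b)\,h^2(p,q)\quad\text{if }p\le bq .
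\end{equation}
The Bayes estimator for $h^2$ is $\E[\sqrt\pi\mid X^n]^2$ divided by its total mass, which is at most one. Under (LR) this estimator is therefore at least $\pi/b$. So under (LR) the Bayes risks $H_n$ for $h^2$ and $T_n$ for TV satisfy
\begin{equation}\label{eq:losses}
\frac{L_n}{2+\log b}\le H_n\le L_n,\qquad \frac{L_n}{2(2+\log b)}\le T_n\le\sqrt{L_n/2}.
\end{equation}
The two upper bounds hold without (LR).

\section{Halving Dimension}\label{sec:dim}
Suppose that someone who knows $\pi$ must describe it briefly. For a regular model with $k$ parameters, each halving of the loss costs about $k/2$ further bits. If the prior consists of many well separated clusters, naming the cluster is a cost paid only once, and it should not affect the later rate of learning. This suggests measuring the increments of the description length.

A \emph{description} is a random variable $V$ that is independent of the samples given $\pi$. Its loss is
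\[
\ell(V)=I(\pi;X\mid V)=\inf_{Q}\E\,\KL(\pi\|Q_V),
\]
where the infimum is over maps $v\mapsto Q_v$ into distributions and is attained by $Q_V=\E[\pi\mid V]$.

\begin{definition}[Halving Dimension]
For $D>0$ let $R(D)=\inf\{I(\pi;V):\ell(V)\le D\}$. The halving cost at scale $D$ and the Halving Dimension of $\mcP$ are
\[
K(D)=R(D)-R(2D),\qquad K(\mcP)=\sup_{D>0}K(D).
\]
\end{definition}

The function $R$ is non-increasing and vanishes for $D\ge L_0$. It is convex, since one can choose between two descriptions by an independent coin and report the coin. Hence $K(D)/D$ is non-increasing. The next lemma also shows that $R$ is finite.

\begin{lemma}[cf.\ \citep{jeon,yang}]\label{lem:sandwich}
For all $n\ge0$ and $D>0$:
(a) if $L_n\le D$, then $R(D)\le I_n$;
(b) $I_n\le R(D)+nD$.
\end{lemma}
\begin{proof}
A separate sample of size $n$ is a description with information $I_n$ and loss $L_n$. This proves (a). For any description $V$, the samples are i.i.d.\ given $(\pi,V)$. So $I_n\le I(\pi;V)+I(\pi;X^n\mid V)\le I(\pi;V)+n\ell(V)$, which proves (b).
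\end{proof}

We will also need to split a prior into clusters.

\begin{lemma}\label{lem:mix}
Let $J$ be a discrete description, and let $L_n^{(j)}$ be the Bayes risk of the prior conditioned on $J=j$. Then $L_{n+m}\le\E L_n^{(J)}+H(J)/(m+1)$ for all $n,m\ge0$.
\end{lemma}
\begin{proof}
By the chain rule, $L_t=\E L_t^{(J)}+I(J;X_{t+1}\mid X^t)$. The last terms sum over $t$ to at most $H(J)$. Average over $t=n,\ldots,n+m$ and use that the risks are non-increasing.
\end{proof}

\subsection{Example Computations of Halving Dimension}

\begin{example}[Gaussian means]
Let $\pi=\mcN(\theta,I_d)$ with $\theta\sim\mcN(0,\lambda I_d)$. The conditional entropy power inequality gives $e^{2\ell(V)/d}\ge1+\lambda e^{-2I(\pi;V)/d}$, with equality when $V$ is $\theta$ plus isotropic Gaussian noise. So $R(D)=\frac d2\log\frac{\lambda}{e^{2D/d}-1}$ for $D\le L_0$, and $\frac d2\log2\le K(\mcP)\le\frac d2\log(2+\lambda)$.
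\end{example}

\begin{example}[Sparse priors]
A prior is $k$-sparse in TV with constant $c_0\ge1$ if, for every $p\in(0,1]$, every set $A$ has a subset with at least a fraction $p$ of its mass and at most $c_0p^{1/k}$ times its diameter \citep{sparse}. As in that paper, remove such subsets repeatedly, with $p=(\gamma/c_0)^k$ and $\gamma\le1$. This gives cells of diameter at most $\gamma$. The index $J$ of the cell containing $\pi$ has $\E J\le1/p$, so $H(J)\le1+k\log(c_0/\gamma)$. Under (LR), Equation \ref{eq:bm} gives $\ell(J)\le2(2+\log b)\gamma$. Thus the halving cost is $O(k)$ on average over scales. Taking $\gamma=1/n$ in Lemma \ref{lem:sandwich}(b) gives
\[
nL_n\le I_n\le k\log(c_0n)+5+2\log b .
\]
By Equation \ref{eq:losses}, this recovers the upper bound of \citep{sparse}.
\end{example}

\begin{example}[Unrestricted support]
Take nested partitions of $[0,1]^d$ into $j=1,2,\ldots$ boxes, with diameters tending to zero. Draw $J=j$ with probability $2^{-j}$. Let $\pi$ be a histogram on the $J$th partition, with cell masses uniform on the simplex. The support of this prior in TV is the set of all densities. Within the $j$th component, a set of diameter $\gamma$ has mass $O(\gamma^{j-1})$, so the prior is not $k$-sparse for any $k$. On the other hand, the add-one estimator gives $L_n^{(j)}\le(j-1)/(n+1)$. Lemma \ref{lem:mix} then gives $(n+1)L_n\le2\E J+2H(J)$. By Theorem \ref{thm:lb} below, $K(\mcP)\le C$ in every dimension.
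\end{example}

\begin{example}[Linear codes]\label{ex:codes}
Let $w$ be uniform in $\F_q^m$, with $2\le m\le q$. A sample is a linear form $f$, drawn uniformly from a fixed list, together with $f(w)$. Consider two lists: the $m$ coordinates of $w$, and the $q$ evaluations of the polynomial with coefficients $w$. In both, any $m$ distinct forms determine $w$. Averaging over such sets of forms gives $H(w\mid V)\le m\ell(V)$. Equality holds if $V$ reveals $w$ with some probability and nothing otherwise. So both priors have $L_0=\log q$ and $R(D)=m(L_0-D)_+$.

For coordinates, $L_n=(1-1/m)^nL_0$, so $n^*(D)=\Theta(m\log(L_0/D))$ for $D\le L_0/2$. For evaluations, $L_m\le(m^2/q)L_0$, so $n^*(D)\le m$ as soon as $D\ge m^2L_0/q$. In both cases $R(D)/D$ is about $mL_0/D$.
\end{example}

\begin{example}[Distances do not determine the risk]\label{ex:parity}
Let $w$ be uniform in $\F_2^m$. In a first model a sample equals $w$ with probability $1/2$ and is blank otherwise. In a second model a sample is $(u,\langle u,w\rangle)$ with $u$ uniform. In both, any two distributions coincide on half of their mass and are disjoint on the rest. So the two priors are isometric in TV and have the same sparse dimensions. Yet $L_n=2^{-n-1}m\log2$ in the first model, while $L_n\ge\frac12\log2$ for all $n<m$ in the second.
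\end{example}

\section{Lower Bounds using Halving Dimension}\label{sec:lb}
We first show that generating new samples requires learning, at a definite exchange rate. We then bound the cost of learning from below.

\begin{theorem}\label{thm:sample_lb}
Assume (LR) and put $\kappa=2+\log b$, or assume (Dom) and put $\kappa=2+3\log(3bn)$. The following hold for every prior on $\D$.
\begin{enumerate}
\item[(a)] If some $(n,r)$-sampler has error at most $\delta\le1/2$ for $\mcP$-almost every $\pi$, then
\[
L_{2n}\le C\kappa\Big(\frac{n\delta^2}{r^2}+\frac1n\Big).
\]
\item[(b)] If $r\le\sqrt n$, then
\[
L_{3n}\le C\kappa\Big(\frac{nS_{n,r}}{r^2}+\frac1n\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Consider a judge who computes the logarithm of the posterior density at the true $\pi$, treating the points presented as genuine. A further $m$ genuine samples raise this statistic by about $mL_n$. Processing the data cannot raise it by more than $O(1)$, except with small probability. Deleting one sample changes it by a log-likelihood ratio whose second moment is $O(\kappa L_n)$. So, given $\pi$, it fluctuates by only $O(\sqrt{\kappa nL_n})$, however large its mean may be. A sampler with error $\delta$ can be iterated to add $m\approx r/\delta$ points, and the judge then detects it unless $mL_n=O(1+\sqrt{\kappa nL_n})$. The full proof, which also deals with sudden drops of $L_n$, is in Appendix \ref{app:lb}.
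\end{proof}

For instance, on $\{0,1\}^d$ a procedure that doubles a data set with error $1/2$ can exist only if $L_{2n}\le C(d+\log n)/n$. Some limit on the information in one sample is necessary.

\begin{example}
Let a sample consist of a level $G$, uniform on $\{1,\ldots,g\}$, and a batch of $B$ independent draws from an arbitrary unknown law, where $B$ is uniform on $\{1,\ldots,g^G\}$. A sampler draws its own pair $(G',B')$ and fills the new batch with draws removed from a batch of higher level. Such a batch is missing with probability at most $1/(n+1)+1/g$. The removal changes the law of its size by at most $1/g$ in TV. So $\delta^*_{n,1}\le1/(n+1)+2/g$, although the class cannot be learned.
\end{example}

\begin{theorem}\label{thm:lb}
For every prior and every $D>0$,
\[
n^*(D)\ge\frac{K(D)}{2D}.
\]
\end{theorem}
\begin{proof}
Let $n=n^*(D)$. The two parts of Lemma \ref{lem:sandwich} give $R(D)\le I_n\le R(2D)+2nD$.
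\end{proof}

\section{Upper Bounds using Halving Dimension}\label{sec:ub}
We begin with the converse of Theorem \ref{thm:sample_lb}. The construction and its $\chi^2$ analysis are due to Axelrod et al.\ \citep{amp24}. We include the short proof.

\begin{theorem}\label{thm:sample_ub}
For every estimator $\hpi$ based on $\lfloor n/2\rfloor$ samples, there is an $(n,r)$-sampler with $\delta(\mcA,\pi)^2\le\frac{r^2}{n}\E[\chi^2(\hpi\|\pi)\mid\pi]$ for all $\pi$. Under (LR),
\[
S_{n,r}\le\frac{2b\,r^2}{n}\,L_{\lfloor n/2\rfloor}.
\]
\end{theorem}
\begin{proof}
Compute $\hpi$ from the first $\lfloor n/2\rfloor$ points and keep these points. Draw $r$ points from $\hpi$ and shuffle them into the remaining $m\ge n/2$ points. Condition on $\pi$ and on the first block. Put $u=d\hpi/d\pi$ and $\chi^2=\int(u-1)^2d\pi$. The shuffled block has density $\E_A\prod_{i\in A}u(y_i)$ with respect to $\pi^{\otimes(m+r)}$, where $A$ is a uniform $r$-subset of the positions. With $A'$ an independent copy of $A$, the second moment of this density is
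\[
\E(1+\chi^2)^{|A\cap A'|}\le\Big(1+\frac{r\chi^2}{m+r}\Big)^r\le e^{r^2\chi^2/m}.
\]
The first step is Hoeffding's comparison of sampling with and without replacement \citep{hoeffding}. KL divergence is at most the logarithm of this second moment. The chain rule and Pinsker's inequality now give the first claim.

For $\hpi=\bar\pi_{\lfloor n/2\rfloor}$, (LR) gives $u\le b$. Hence $(u-1)^2\le2b(u-1-\log u)$, and so $\chi^2\le2b\,\KL(\pi\|\hpi)$.
\end{proof}

Next we match Theorem \ref{thm:lb}.

\begin{theorem}\label{thm:ub}
For every prior and every $D>0$,
\[
n^*(4D)\le4\sum_{j\ge0}\frac{K(2^jD)}{2^jD}.
\]
\end{theorem}
\begin{proof}
Let $T=n^*(4D)$, which is finite. For $i\ge3$, let $T_i$ be the number of $t\ge0$ with $2^{i-1}D<L_t\le2^iD$. All these $t$ are less than $T$, and $T=\sum_{i\ge3}T_i$. Suppose $T_i>0$, and let $t$ be the first index counted by $T_i$. By Equation \ref{eq:chain} and Lemma \ref{lem:sandwich},
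\[
2^{i-1}D\,T_i\le I_T-I_t\le R(D)+TD-R(2^iD)=TD+\sum_{j<i}K(2^jD).
\]
Divide by $2^{i-1}D$ and sum over $i\ge3$. This gives $T\le T/2+2\sum_{j\ge0}K(2^jD)/(2^jD)$.
\end{proof}

For $D<L_0$, the sum has at most $\lceil\log_2(L_0/D)\rceil$ nonzero terms, and the first is the largest. So the two bounds always agree up to this factor and constants. The two priors of Example \ref{ex:codes} have the same curve $R$ and attain the two bounds, so no function of $R$ can close this gap. For polynomial rates the sum is geometric and the gap disappears.

\begin{corollary}\label{cor:main}
For every prior and every $a>0$,
\[
\frac12\sup_DD^{a-1}K(D)\le\sup_DD^a\,n^*(D)\le\frac{4^{1+a}}{1-2^{-a}}\sup_DD^{a-1}K(D).
\]
In particular, $\frac12K(\mcP)\le\sup_n(n+1)L_n\le32K(\mcP)$. Under (LR), we also have
\[
S_{n,r}\le128\,b\,K(\mcP)\frac{r^2}{n^2}\quad\text{for all }n,r,\qquad K(\mcP)\le C(2+\log b)\Big(1+\sup_nn^2S_{n,1}\Big).
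\]
\end{corollary}
\begin{proof}
The first display follows from Theorems \ref{thm:lb} and \ref{thm:ub}, and the next claim is the case $a=1$. It gives $L_{\lfloor n/2\rfloor}\le64K(\mcP)/n$, which we insert in Theorem \ref{thm:sample_ub}. For the last inequality, bound $(t+1)L_t$ by Theorem \ref{thm:sample_lb}(b) with $r=1$ and $n=\lfloor t/3\rfloor$ when $t\ge3$. When $t<3$, use $L_t\le\log b$.
\end{proof}

Since Theorem \ref{thm:sample_lb} holds for all priors, it also determines the worst-case error. Let $H^*_n$ be the minimax risk in $h^2$ over $\D$, among estimators with values in $\D$.

\begin{theorem}\label{thm:minimax}
Let $\D$ be any class satisfying (LR), and let $\kappa=2+\log b$. If $nH^*_{2n}\ge C\kappa$, then for all $r\ge1$,
\[
c\min\Big\{1,\ r\sqrt{\frac{H^*_{2n}}{\kappa n}}\Big\}\ \le\ \delta^*_{n,r}\ \le\ 2r\sqrt{\frac{b\,H^*_{\lfloor n/2\rfloor}}{n}}.
\]
The same holds for $\D=\{\mcN(\theta,I_d):\theta\in\Theta\}$ with any $\Theta\subseteq\R^d$, if $b$ and $\kappa$ are replaced by $1$ and $H^*_n$ by the minimax mean squared error for $\theta$.
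\end{theorem}
The proof is in Appendix \ref{app:minimax}. As an example, $\alpha$-H\"older densities on $[0,1]^d$ that are bounded above and away from zero have $H_n^*=\Theta(n^{-2\alpha/(2\alpha+d)})$. The number of samples that can be added with small constant error is therefore $\Theta(n^{1/2+\alpha/(2\alpha+d)})$. For unrestricted Gaussian means we recover the order $n/\sqrt d$ of \citep{amp20}.

We finally limit the size of the learned model. A \emph{model of size $N$} is a discrete random variable $M$ with $H(M)\le N$, together with a fixed decoder $m\mapsto Q_m$. Such a model can be stored in $N/\log2+1$ bits on average. Let $L(N,n)$ be the infimum of $\E\,\KL(\pi\|Q_M)$ over models of size $N$ computed from $X^n$, with randomization allowed. Let $L(N,\infty)$ be the infimum over models computed from $\pi$ itself. Clearly
\[
L(N,n)\ge\max\{L(N,\infty),L_n\}.
\]

\begin{theorem}\label{thm:joint}
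For every prior and all $N,n\ge0$,
\[
L(4N+6,\,2n)\le6\max\{L(N,\infty),L_n\}.
\]
More precisely, if the maximum is at most $D$, where $D>0$, then loss $6D$ is attained from $2n$ samples by a model of size $N'+\log(1+N')+5$, where $N'=N+2\min\{N,nD\}$.
\end{theorem}
\begin{proof}[Proof Sketch]
KL divergence has no triangle inequality, so we cannot simply round a good estimate to a nearby small model. We instead store one draw $\pi'$ from the posterior given $t$ samples, which costs about $I_t$. Predicting with $\pi'$ itself may have infinite loss. We show that predicting with $\E[\pi\mid\pi']$ has loss at most $L_t+t(L_{t-1}-L_t)$, and then choose $t$ suitably. Appendix \ref{app:joint} has the details.
\end{proof}

The theorem depends on the data being a sample, and fails for general side information. To see this, let $\pi$ be a point mass at a uniform point $w$ of a set of size $e^N$. Let the data be $m$ independent uniform points, of which a uniformly chosen one is $w$. The data allow loss $\log m$, and $L(N,\infty)=0$. But a model of size $CN$ computed from the data has $I(M;w)\le CN/m$, so its loss is at least $N(1-C/m)$.

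\begin{corollary}\label{cor:scaling}
For every prior and $a>0$, if $L(N,\infty)=\Theta(N^{-a})$ as $N\to\infty$, then
\[
L(N,n)=\Theta\big(N^{-a}+n^{-a/(1+a)}\big)\quad\text{as }N,n\to\infty .
\]
\end{corollary}
\begin{proof}
If $L(N,\infty)<D$, then $R(D)\le N$. Lemma \ref{lem:coding} gives $L(2R(D)+6,\infty)\le D$. Hence $R(D)=\Theta(D^{-1/a})$ as $D\to0$. By convexity, for any constant $A\ge2$,
\[
\frac{R(D)-R(AD)}{AD}\le\frac{K(D)}{D}\le\frac{R(D)}{D}.
\]
Taking $A$ large shows that $K(D)/D=\Theta(D^{-1-1/a})$. Theorems \ref{thm:lb} and \ref{thm:ub} then give $L_n=\Theta(n^{-a/(1+a)})$. Now apply Theorem \ref{thm:joint}.
\end{proof}

\section{Discussion and Future Work}
We have characterized the priors that allow a given polynomial rate in logarithmic loss, and shown that the same curve determines the trade-off between data and model size. Under bounded likelihood ratios it also determines the accuracy with which new data can be generated. The ambient dimension enters only through this curve.

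The results have limits. The characterization is exact up to constants for KL divergence, and for Hellinger distance under (LR). For TV, Equation \ref{eq:losses} fixes the exponent of the rate only within a factor of two. Priors with $I(\pi;X)=\infty$, such as noiseless data on a continuously random manifold, are covered only after the data are quantized. The sampling bounds differ in their dependence on $b$, and the lower bound is empty when $nL_n$ is below a constant.

The sampling upper bound does not extend from (LR) to (Dom). The second model of Example \ref{ex:parity} satisfies (Dom) with $b=2$. For $n\le m-4$, a genuine sample of size $n+1$ has linearly independent vectors with probability at least $7/8$. A sampler that outputs independent vectors must guess a label, so its average error is at least $3/8$. A sampling theory for such models remains open. So do efficient algorithms, and learning when the prior is unknown.

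\appendix
\section{Lower Bounds for Sampling}\label{app:lb}

\subsection{Background on Information Densities}
In this appendix all distributions in $\D$ have densities with respect to one measure, and $\pi$ also denotes the density. Define the information density
\[
\iota_t(\pi,x^t)=\log\frac{\prod_{i\le t}\pi(x_i)}{\int\prod_{i\le t}\pi'(x_i)\,d\mcP(\pi')},
\]
with the value $-\infty$ if the denominator vanishes. Then $e^{\iota_t(\cdot,X^t)}$ is the density of the posterior with respect to $\mcP$. Let $\mu_t(\pi)$ and $\sigma_t^2(\pi)$ be the mean and variance of $\iota_t(\pi,X^t)$ given $\pi$. We have $\E\mu_t=I_t$.

\begin{lemma}\label{lem:var}
Under either assumption of Theorem \ref{thm:sample_lb}, $L_0\le\kappa$ and
\begin{equation}\label{eq:var}
\E\sigma_t^2\le\kappa t\,(L_{t-1}+1/n)\quad\text{for all }t\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
In both cases $L_0\le\log b\le\kappa$. Let
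\[
Z=\iota_t(\pi,X^t)-\iota_{t-1}(\pi,X^{t-1})=\log\frac{\pi(X_t)}{\bar\pi_{t-1}(X_t)} .
\]
The Efron--Stein inequality \citep[Theorem 3.1]{blm} states that, for independent inputs, $\Var f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th input. Apply it given $\pi$, with $f_i$ the information density of the sample without $X_i$. By symmetry, $\E\sigma_t^2\le t\,\E Z^2$.

The function $(e^{-z}-1+z)/z^2=\int_0^1(1-s)e^{-sz}ds$ is decreasing. Its value at $B\ge0$ is at least $1/(2+B)$, because $(2+B)e^{-B}\ge2-B$. Since $\E Z=L_{t-1}$ and $\E e^{-Z}\le1$, it follows that
\[
\E Z^2\le(2+B)L_{t-1}+\E[Z^2\mathbf 1_{Z>B}] .
\]
Under (LR), take $B=\log b$, and the last term vanishes.

Under (Dom), use densities with respect to $\nu$. Given $X^{t-1}$, the point $X_t$ has density $\bar\pi_{t-1}$. So for $u\ge0$,
\[
\Pr(Z>\log b+u)\le\Pr\big(\bar\pi_{t-1}(X_t)<e^{-u}\big)\le e^{-u}.
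\]
Put $y=3bn$ and $B=\log b+2\log y$. Then $2+B\le\kappa\le3y$. Integrating the tail gives
\[
\E[Z^2\mathbf 1_{Z>B}]\le(B^2+2B+2)/y^2\le\kappa^2/y^2\le\kappa/n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:judge}
If some $(t,m)$-sampler has error at most $1/2$ for $\mcP$-almost every $\pi$, then
\[
I_{t+m}-I_t\le4+3\E\sigma_t+3\E\sigma_{t+m}.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the output on input $X^t$, and let $\xi=\iota_{t+m}(\pi,Y)-\iota_t(\pi,X^t)$. Given $(X^t,Y)$, the target has density $e^{\iota_t(\cdot,X^t)}$ with respect to $\mcP$. Hence
\[
\E[e^\xi\mid X^t,Y]\le\int e^{\iota_{t+m}(\pi',Y)}\,d\mcP(\pi')\le1 ,
\]
and so $\E\xi_+\le\E e^\xi\le1$.

Now fix $\pi$. By Chebyshev's inequality, $\iota_t(\pi,X^t)\le\mu_t+3\sigma_t$ with probability at least $8/9$. By Chebyshev's inequality and the error bound, $\iota_{t+m}(\pi,Y)\ge\mu_{t+m}-3\sigma_{t+m}$ with probability at least $8/9-1/2$. Both events hold with probability at least $5/18>1/4$. Therefore
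\[
4\,\E[\xi_+\mid\pi]\ge\mu_{t+m}-\mu_t-3\sigma_t-3\sigma_{t+m}.
\]
Average over $\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample_lb}}
Part (a) follows from Lemma \ref{lem:var} and the next proposition.\begin{proposition}\label{prop:core}
Suppose that $\kappa\ge\max\{1,L_0\}$ and that Equation \ref{eq:var} holds. If some $(n,r)$-sampler has error at most $\delta\le1/2$ for $\mcP$-almost every $\pi$, then $L_{2n-1}\le C\kappa(n\delta^2/r^2+1/n)$.
\end{proposition}
\begin{proof}
We may assume $\delta>0$. Put $m_0=\min\{n,\ r\lfloor1/(2\delta)\rfloor\}$, so that $m_0\ge1$ and
\[
m_0^{-2}\le16\delta^2/r^2+1/n^2 .
\]
Given $t\ge n$ samples, apply the sampler to the first $n$ and keep the rest. This adds $r$ points with error at most $\delta$. Errors add under repetition, by the triangle inequality and data processing, and surplus points can be discarded. So for all $t\ge n$ and $1\le m\le m_0$ there is a $(t,m)$-sampler with error at most $1/2$.

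Write $e_t=L_{t-1}$. By Equation \ref{eq:chain}, Lemma \ref{lem:judge} and Equation \ref{eq:var},
\begin{equation}\label{eq:step}
m\,e_{t+m}\le4+6\sqrt{2\kappa n(e_t+1/n)}\qquad\text{whenever }n\le t<t+m\le n+m_0 .
\end{equation}
We apply this on a window where $e_t$ falls by at most a factor of $4$. Let $s$ maximize $f(t)=(t-n+1)^2e_t$ over $n\le t\le n+m_0$, and put $a=s-n+1$. We claim that $f(s)\le69^2\kappa n$.

If $a=1$, then $f(s)\le L_0\le\kappa$. If $e_s\le1/n$, then $f(s)\le(n+1)^2/n\le4n$. In the remaining case, let $m=\lfloor a/2\rfloor\ge a/3$ and $t=s-m$. Then $t-n+1\ge a/2$, so maximality gives $e_t\le4e_s$. Since $ne_s>1$, Equation \ref{eq:step} yields
\[
\frac a3\,e_s\le(4+6\sqrt{10})\sqrt{\kappa ne_s}\le23\sqrt{\kappa ne_s}.
\]
This proves the claim. Finally,
\[
e_{2n}\le e_{n+m_0}\le f(s)/m_0^2\le69^2\kappa\,(16n\delta^2/r^2+1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
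Fix an $(n,r)$-sampler $\mcA$, and let $J=1+\lfloor n\,\delta(\mcA,\pi)/r\rfloor$. On the event $J=j$, the error is at most $jr/n$. If $jr/n\le1/2$, then part (a) for the conditioned prior gives $L^{(j)}_{2n}\le C\kappa j^2/n$. Otherwise $j^2>n^2/(4r^2)\ge n/4$, and the same bound follows from $L_{2n}^{(j)}\le\kappa$. Comparison with the geometric law gives $H(J)\le\E J\log2\le\E J^2$. By Lemma \ref{lem:mix},
\[
L_{3n}\le\frac{C\kappa\,\E J^2}{n}\le\frac{2C\kappa}{n}\Big(1+\frac{n^2}{r^2}\,\E\,\delta(\mcA,\pi)^2\Big).
\]
Take the infimum over $\mcA$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
\textbf{Reduction to priors.} In both settings we estimate a vector in a separable Hilbert space under squared loss, namely $\sqrt\pi\in L^2$ or $\theta\in\R^d$. Suppose that every finitely supported prior has Bayes risk less than $B$. By the minimax theorem for finite parameter sets, each finite $F\subseteq\D$ has an estimator with risk at most $B$ on $F$. Fix $\pi_0\in\D$ and consider the sets $F$ that contain $\pi_0$. All members of $\D$ are mutually absolutely continuous. So the estimators with risk at most $B$ on $F$ form a bounded convex set in the vector-valued $L^2$ space of the sample under $\pi_0$. This set is closed by Fatou's lemma, and hence weakly compact. By the finite intersection property, one estimator has risk at most $B$ on all of $\D$. Moving the estimate to an almost nearest member of $\D$ multiplies the risk by at most $4$, up to an arbitrarily small additive term.

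It therefore suffices for the lower bounds to show the following. If $\delta^*_{n,r}<\delta\le1/2$, then every finitely supported prior has Bayes risk at most $C\kappa(n\delta^2/r^2+1/n)$ from $2n$ samples. The hypothesis on $nH^*_{2n}$ then absorbs the term $1/n$.

\textbf{Bounded likelihood ratios.} The required bound follows from Theorem \ref{thm:sample_lb}(a) and $h^2\le\KL$. For the upper bound, any $\hpi\in\D$ satisfies
\[
\chi^2(\hpi\|\pi)\le(1+\sqrt b)^2h^2(\hpi,\pi)\le4b\,h^2(\hpi,\pi).
\]
Insert this in Theorem \ref{thm:sample_ub}.

\textbf{Gaussian lower bound.} By sufficiency, one sample from $\mcN(\theta,I_d)$ is equivalent to $q$ samples from $\mcN(\theta,qI_d)$. So an $(n,r)$-sampler gives a $(qn,qr)$-sampler for the second model, with the same error. We work in that model. Let $v(s)$ be the Bayes mean squared error given an observation from $\mcN(\theta,I_d/s)$. It is bounded and non-increasing in $s$. The I--MMSE identity \citep{guo} states that $I_t=\frac12\int_0^{t/q}v(s)\,ds$. Hence $L_{t-1}\ge v(t/q)/(2q)$, and $L_0\le2$ when $q$ is large.

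The gradient of $\iota_t$ in each sample point is $(\theta-\E[\theta\mid X^t])/q$. The Gaussian Poincar\'e inequality \citep{blm} therefore gives
\[
\E\sigma_t^2\le t\,v(t/q)/q\le2tL_{t-1}.
\]
Proposition \ref{prop:core} now applies with $\kappa=2$, and gives
\[
\frac{v(2n)}{2q}\le L_{2qn-1}\le\frac Cq\Big(\frac{n\delta^2}{r^2}+\frac1n\Big).
\]

\textbf{Gaussian upper bound.} Compute an estimate $\hat\theta$ from the first $\lfloor n/2\rfloor$ points and keep these points. Let $\bar X$ be the mean of the other $m\ge n/2$ points, and put $\lambda=\sqrt{m/(m+r)}$. Given the first block,
\[
U=\hat\theta+\lambda(\bar X-\hat\theta)\sim\mcN\big(\theta+(1-\lambda)(\hat\theta-\theta),\ I_d/(m+r)\big).
\]
Generate $m+r$ points from the conditional law of a Gaussian sample with sample mean $U$. This law does not depend on $\theta$. The conditional KL divergence from a genuine sample is
\[
\tfrac12\big(\sqrt{m+r}-\sqrt m\big)^2\|\hat\theta-\theta\|^2\le\frac{r^2}{4n}\|\hat\theta-\theta\|^2 .
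\]
The chain rule and Pinsker's inequality complete the proof. \qed

\section{Upper Bounds for Models of Limited Size}\label{app:joint}

\subsection{Background on Coding a Description}
The strong functional representation lemma \citep{sfrl} states the following. Let $(A,V)$ take values in Polish spaces, with $I(A;V)=i$ bits. Then the pair can be realized as $V=g(A,U)$ with $U$ independent of $A$, and with $H(V\mid U)\le i+\log_2(i+1)+4$ bits.

\begin{lemma}\label{lem:coding}
Let $A$ be $\pi$ or $X^t$. Let $V$ be generated from $A$, with $I(A;V)\le N'$, and let $v\mapsto Q_v$ be a decoder. Then some model of size $N'+\log(1+N')+5$, computed from $A$, has loss at most $\E\,\KL(\pi\|Q_V)$.
\end{lemma}
\begin{proof}
We may assume that this loss is finite. Take $U$ independent of $\pi$ and the samples, and put $V_u=g(A,u)$. The mean over $u$ of the point $\big(H(V_u),\ \E\,\KL(\pi\|Q_{V_u})\big)\in\R^2$ is $\big(H(V\mid U),\ \E\,\KL(\pi\|Q_V)\big)$. By Carath\'eodory's theorem, this mean is a convex combination of three such points. Choose one of the three values of $u$ with these weights, and store it together with $V_u$. The entropy in nats is at most $N'+\log(1+N'/\log2)+4\log2+\log3$, which is within the stated size.
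\end{proof}

\subsection{Proof of Theorem \ref{thm:joint}}
\begin{lemma}\label{lem:replica}
Let $t\ge1$, and let $\pi'$ be drawn from the posterior given $X^t$, using independent randomness. Then $I(X^t;\pi')=I_t$ and
\[
\E\,\KL\big(\pi\,\|\,\E[\pi\mid\pi']\big)=I(\pi;X\mid\pi')\le L_t+t(L_{t-1}-L_t).
\]
\end{lemma}
\begin{proof}
We use two facts. First, $(\pi',X^t)$ has the law of $(\pi,X^t)$. This gives $I(X^t;\pi')=I_t$, and shows that $X_1,\ldots,X_t$ are independent given $\pi'$. Second, $\pi'$ is independent of $(\pi,X)$ given $X^t$.

The test point $X$ is independent of $(X^t,\pi')$ given $\pi$. With the second fact, this gives
\[
I(\pi;X\mid\pi')=I(\pi,X^t;X\mid\pi')=I(X^t;X\mid\pi')+L_t .
\]
Let $X_{-i}$ be $X^t$ without $X_i$. For each $i\le t$,
\begin{align*}
I(X_i;X\mid X^{i-1},\pi')
&\le I(X_i;X,X_{i+1},\ldots,X_t\mid X^{i-1},\pi')\\
&=I(X_i;X\mid X_{-i},\pi')&&\text{(first fact)}\\
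&\le I(X_i,\pi';X\mid X_{-i})\\
&=I(X_i;X\mid X_{-i})&&\text{(second fact).}
\end{align*}
By symmetry and Equation \ref{eq:chain}, the last quantity equals $L_{t-1}-L_t$. Summing over $i$ gives $I(X^t;X\mid\pi')\le t(L_{t-1}-L_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Let $D>0$ be at least $\max\{L(N,\infty),L_n\}$. A model of size $N$ is a description with information at most $N$. The function $R$ is finite and convex on $(0,\infty)$, and so continuous there. Hence $R(D)\le N$.

Let $s=n^*(2D)\le n$. If $s=0$, a constant model has loss $L_0\le2D$. Otherwise $L_t>2D$ for all $t<s$, and Lemma \ref{lem:sandwich}(b) gives $2sD\le I_s\le N+sD$. Thus $sD\le\min\{N,nD\}$.

The $s$ differences $L_{t-1}-L_t$ with $s<t\le2s$ sum to at most $L_s\le2D$. Choose such a $t$ with $L_{t-1}-L_t\le2D/s$. It satisfies $t\le2n$. By Lemma \ref{lem:replica}, one posterior draw from $t$ samples has loss at most $2D+2s\cdot2D/s=6D$. Its information is
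\[
I_t\le N+2sD\le N+2\min\{N,nD\}=N' .
\]
Lemma \ref{lem:coding} turns this draw into a model of the stated size. Finally, $N'\le3N$ and $\log(1+3N)\le N+1$, so the size is at most $4N+6$. If the maximum in the theorem is zero, let $D\to0$.
\end{proof}

\end{document}
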